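\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\x{{\bf x}}
\def\b{{\bf b}}
\def\g{{\bf g}}
\def\Cal{{\rm Cal}}
\def\ind{{\bf 1}}

\begin{document}
\title{Calibrated Forecasts of Return Vectors:\\
Slow Calibration and Optimal Growth of Wealth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study an investor who forecasts the distribution of the returns of $k$ assets
in an adversarial market and holds the log-optimal portfolio of his forecast.
V'yugin showed that calibrated forecasts let him approach the growth rate of any
Lipschitz function of a signal, at a rate close to $(\ln T)^{-1/(k+2)}$.
We show that a logarithmic rate is unavoidable for the forecasts and avoidable for the wealth.
Our forecasts are calibrated in the Wasserstein distance at the rate
$(\ln T)^{-1-1/k+o(1)}$. No forecaster can improve this exponent by more than a number
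$\omega_k\le 2/(k(k+2))$, which decreases faster than every power of $k$.
The log-optimal portfolios of the same forecasts have average regret
$O((\ln T/T)^{2/3})$ against Lipschitz strategies, or $O(\ln T/T)$ against
constant portfolios. These powers of $T$ are optimal even for an investor who makes no forecasts.
\end{abstract}

\section{Introduction}

An investor trades $k\ge2$ assets. In round $t$ he sees a signal $z_t\in[0,1]$ and
divides his capital according to a vector $\b_t$ in the simplex $\Gamma\subset\mathbb R^k$.
The market then reveals a return vector $\x_t\in\Omega=[\lambda_1,\lambda_2]^k$, where
$0<\lambda_1<\lambda_2$, and the capital is multiplied by $\b_t\cdot\x_t$.

If the law $P$ of $\x_t$ is known, the classical choice is a \emph{log-optimal}
portfolio, that is, a maximizer of
\[
U_P(\b)=\int\ln(\b\cdot\x)\,dP(\x);
\]
see Breiman~\cite{Bre} and Algoet and Cover~\cite{AC}. If no law is assumed, one can
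still compete with a reference class of strategies, as in Cover~\cite{Cov}, Cover and
Ordentlich~\cite{CO}, and Bhatt, Ryu and Kim~\cite{BRK}.

V'yugin~\cite{Vyu} connected these two theories. He used Blackwell's
theorem~\cite{Bla} to forecast the law of $\x_t$ so that the forecasts are calibrated,
in the sense of Dawid~\cite{Daw} and Foster and Vohra~\cite{FV}, in every market.
Their log-optimal portfolios compete with all continuous functions of the signal.
For Lipschitz functions he obtained the rate $(\ln T)^{-1/(k+2)+o(1)}$, and he named this
rate as the drawback of the method. Two questions remain. How fast can forecasts of a
return vector be calibrated? How much wealth is lost by acting on calibrated forecasts?

We measure calibration in the Wasserstein distance, because it controls all Lipschitz
losses, which is the generality considered in~\cite{Vyu}. Calibration for continuous
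outcomes is also studied by Marx, Kuleshov and Ermon~\cite{MKE}.

The strongest known bounds come from high-dimensional calibration. Peng~\cite{Peng}
and Fishelson et al.~\cite{FGMS} avoided the exponentially large grids of
Mannor and Stoltz~\cite{MS}. The harmonic weights of Fishelson and Mohri~\cite{FM},
applied to rounded returns, give the rate $(\ln T)^{-1+o(1)}$. The matching lower
bounds of Zou and Tang (see~\cite{Tang}) use at least about $\ln^2T$ outcomes. Placing
that many outcomes in $\Omega$ leads to the exponent $1+2/k$.

We improve both sides. The optimal exponent lies between $1+1/k$ and
$1+1/k+\omega_k$, where
\begin{equation}\label{omega}
\omega_k=\min\Bigl\{\frac{2}{k(k+2)},\ 2^{-\lfloor k^{1/3}/4\rfloor}\Bigr\}.
\end{equation}
In the lower bound the market encodes each hidden symbol at several spatial scales.
The coarsest scale, where errors are expensive, is too small to tell the symbols apart
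exactly. Tests of small amplitude at the finer scales remove the ambiguity.

The answer to the second question is that almost nothing is lost. Every strategy that
uses at most $T^{3/4}$ different portfolios can be matched, up to a constant in expected
log-wealth, by the log-optimal portfolios of forecasts calibrated at the above rate.
We then construct such a strategy with nearly minimax regret. For finitely many
outcomes, calibration has been combined with regret bounds by Foster and Hart~\cite{FH},
Chen et al.~\cite{CHJL}, and Hu, Tian and Yang~\cite{HTY}, at a cost in regret that is
polynomial in $T$.

Section~\ref{main} contains the construction, and Section~\ref{lower} the lower bound.

\section{Main result}\label{main}

{\bf The game}.
The horizon $T$ is known a sufficiently large integer, and $D=\lceil\log_2T\rceil$.
The letters $c,C$ denote positive constants that depend only on $k,\lambda_1,\lambda_2$
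and may change from line to line. We write $|\cdot|$ for the Euclidean norm. For a signed
measure $\nu$ on $\Omega$ of total mass zero, let
\[
\|\nu\|=\sup\Bigl\{\int f\,d\nu:\ f\text{ is 1-Lipschitz}\Bigr\}.
\]
A \emph{forecast} is a probability measure on $\Omega$. The protocol is given in
Fig.~\ref{game}. Market may use the whole past, but does not see the current random draw.

\begin{figure}
\fbox{\parbox{11.7cm}{
FOR $t=1,\dots,T$\\
{\it Market} chooses a signal $z_t\in[0,1]$.\\
{\it Forecaster} publishes a probability distribution over forecasts.\\
{\it Market} chooses $\x_t\in\Omega$.\\
A forecast $P_t$ is drawn from the published distribution.\\
The wealth becomes $S^*_t=S^*_{t-1}(\b^*_t\cdot\x_t)$, where $\b^*_t$ is log-optimal for $P_t$.\\
ENDFOR}}
\caption{The forecasting game, with $S_0^*=1$}\label{game}
\end{figure}

Divide $[0,1]$ into $D^3$ equal intervals. A \emph{class} is a maximal set $S$ of rounds
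that have the same forecast $P_S$ and signals in the same interval. The calibration error is
\[
\Cal_T=\frac1T\sum_S\Bigl\|\sum_{t\in S}(\delta_{\x_t}-P_S)\Bigr\|.
\]
Suppose a decision maker has a loss that is 1-Lipschitz in $\x$, and best responds to
the forecast. Then his average loss exceeds that of any rule constant on classes by at most
$2\,\Cal_T$.

Let $\mathcal B_\Lambda$ be the set of $\Lambda$-Lipschitz maps $\beta:[0,1]\to\Gamma$, and
let $S_T(\beta)=\prod_t(\beta(z_t)\cdot\x_t)$. Thus $\mathcal B_0$ consists of the constant
portfolios.

\begin{theorem}\label{upper}
For every $0\le\Lambda\le T^{1/5}$, Forecaster has a strategy in which each forecast has a
unique log-optimal portfolio and, against every strategy of Market,
\begin{align}
E\,\Cal_T&\le C\Bigl(\frac{\ln\ln T}{\ln T}\Bigr)^{1+1/k},\label{cal}\\
E\max_{\beta\in\mathcal B_\Lambda}\ln\frac{S_T(\beta)}{S^*_T}
&\le C\bigl(\ln T+T^{1/3}(\Lambda\ln T)^{2/3}\bigr).\label{reg}
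\end{align}
\end{theorem}

To judge (\ref{reg}), let one asset return $\lambda(1+cy_t)$ and the others
$\lambda(1-cy_t)$, where $\lambda=(\lambda_1+\lambda_2)/2$ and $y_t=\pm1$ has a small mean
$\theta(z_t)$. The expected loss against the log-optimal portfolio is of the order of the
squared error in estimating $\theta(z_t)$. The classical lower bounds for
estimation~\cite{Tsy} then force every investor to have regret of order at least $\ln T$
for $\Lambda=0$, and at least $T^{1/3}$ for fixed $\Lambda>0$.

\medskip
{\bf Portfolios that a forecast can justify}.
The partial derivatives of $U_\mu$ are
$G_i(\b,\mu)=\int x_i/(\b\cdot\x)\,d\mu$. They satisfy $\sum_ib_iG_i=1$.
Call $\b$ \emph{$\eta$-stationary} for $\mu$ if
\[
G_i(\b,\mu)-G_j(\b,\mu)\le\eta\quad\text{for all $i$ and all $j$ with $b_j>0$}.
\]
For fixed $\b$, this condition defines a convex set of measures $\mu$.

\begin{lemma}\label{tilt}
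Let $0<\eta\le c$, and let $\b$ be $\eta$-stationary for $P$. Then there is a forecast $P'$ with
$\|P'-P\|\le C\eta$ whose unique log-optimal portfolio is $\b$.
\end{lemma}
{\it Proof}. Write $G_i=G_i(\b,P)$. Put $u_i=G_i-1$ if $b_i>0$, and
$u_i=(G_i-1)_+$ otherwise. Then $\b\cdot u=0$ and $|u_i|\le\eta$.

If $\b\cdot v=0$ and $|v|\le c$, the point $\x=\lambda(\ind+v)$ lies in $\Omega$, and
$\x/(\b\cdot\x)=\ind+v$. Put $\epsilon=C\eta$ with $C$ large. Let $Q$ be the law of this
point when $v$ is uniform on a small ball in $\b^\perp$ centered at
$-(1-\epsilon)u/\epsilon$. For $P'=(1-\epsilon)P+\epsilon Q$ we have
\[
G_i(\b,P')=1+(1-\epsilon)(G_i-1-u_i).
\]
This equals 1 if $b_i>0$ and is at most 1 otherwise, so $\b$ maximizes $U_{P'}$.
The support of $Q$ spans $\mathbb R^k$, so $U_{P'}$ is strictly concave. \qed

\medskip
The next lemma replaces any portfolio by an almost stationary one from a short list,
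with no rounding loss.

\begin{lemma}\label{menu}
There is $a=a(\lambda_1,\lambda_2)>0$ with the following property. For every
$\b^0\in\Gamma$ and $0<\eta\le1$ there is a set $\mathcal M(\b^0)\subset\Gamma$ of at most
$C\eta^{-k}$ portfolios such that, for every forecast $\mu$, some $\b\in\mathcal M(\b^0)$ is
$\eta$-stationary for $\mu$ and satisfies
\begin{equation}\label{super}
\int\Bigl(\frac{\b^0\cdot\x}{\b\cdot\x}\Bigr)^{a}d\mu\le1 .
\end{equation}
\end{lemma}
{\it Proof}. Put $\delta=c\eta$. Let $\mathcal M(\b^0)$ consist of the portfolios with
$b_i=\sum_{j\in J_i}b^0_j+n_i\delta$, where the $n_i$ are integers and the possibly empty
sets $J_1,\dots,J_k$ partition $\{1,\dots,k\}$. This set has the required size and contains
$\b^0$. It is closed under moving the amount $\min(b_j,\delta)$ from an asset $j$ to an asset $i$.

Let $\b$ maximize $U_\mu(\b)-\frac\eta4\|\b-\b^0\|_1$ over $\mathcal M(\b^0)$.
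Suppose $b_j>0$ and $G_i-G_j>\eta$. Moving $s=\min(b_j,\delta)$ from $j$ to $i$ increases
$U_\mu$ by at least $s\eta-Cs^2>s\eta/2$, and the penalty by at most $s\eta/2$.
This is impossible, so $\b$ is $\eta$-stationary.

Let $\Delta=\|\b-\b^0\|_1$ and $\phi=\ln(\b^0\cdot\x/\b\cdot\x)$. Comparison with $\b^0$
and stationarity give, respectively,
\[
\int\phi\,d\mu\le-\frac{\eta\Delta}4,\qquad
\int(e^\phi-1)\,d\mu=\sum_iG_i(b^0_i-b_i)\le\frac{\eta\Delta}2 .
\]
Hence $\int(e^\phi-1-\phi)\,d\mu\le-3\int\phi\,d\mu$.
Since $|\phi|\le\ln(\lambda_2/\lambda_1)$, for $0<a\le1$ we have
$e^{a\phi}-1-a\phi\le Ca^2(e^\phi-1-\phi)$. Therefore
$\int e^{a\phi}d\mu\le1+a(1-3Ca)\int\phi\,d\mu\le1$ for small $a$. \qed

\medskip
{\bf Harmonic weights}.
The following lemma is due, up to the normalization of the weights, to Fishelson and
Mohri~\cite{FM}. We include its proof. Let $H_m=\sum_{j=1}^m1/j$.

\begin{lemma}\label{harm}
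Let $y_1,\dots,y_m$ be probability vectors in $\mathbb R^N$, where $m,N\ge3$.
For $2\le s<i\le m$ put
\[
p_s=\frac1{H_{s-1}}\sum_{j<s}\frac{y_j}{s-j},\qquad w_{i,s}=\frac1{(i-s)H_m},
\]
and let all other $w_{i,s}$ be zero. Then $\sum_sw_{i,s}\le1$ for every $i$, and
\[
\sum_i\Bigl(1-\sum_sw_{i,s}\Bigr)+\sum_s\Bigl\|\sum_iw_{i,s}(y_i-p_s)\Bigr\|_1
\le\frac{Cm\ln N}{\ln m}.
\]
\end{lemma}
{\it Proof}. For $i\ge2$ we have $\sum_sw_{i,s}=H_{i-2}/H_m$. So the first sum is at most
$Cm/H_m$.

Let $h_s=\sum_{i\ne s}y_i/(i-s)$. By the definition of $p_s$,
\[
H_m\sum_iw_{i,s}(y_i-p_s)=\sum_{i\ne s}\frac{y_i-p_s}{i-s}=h_s-(\ind\cdot h_s)p_s,
\]
which has $\ell_1$ norm at most $2\|h_s\|_1$. By M.~Riesz's theorem~\cite{Rie}, the discrete
Hilbert transform has norm at most $C/(p-1)$ on $\ell_p(\mathbb Z)$ for $1<p\le2$.
Apply it to each of the $N$ coordinates, with $p=1+1/\ln N$. H\"older's inequality gives
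\[
\sum_s\|h_s\|_1\le(mN)^{1-1/p}\,\frac{C}{p-1}\,m^{1/p}\le Cm\ln N . 
\]
\qed

\medskip
{\bf Construction of the forecasts}.
A \emph{randomized strategy} draws a portfolio $\b^0_t$ from a finitely supported
distribution that depends on $z_t$ and the past. Market does not see the draw before choosing
$\x_t$. Let $S^0_t$ be the wealth of this strategy.

\begin{theorem}\label{match}
Suppose a randomized strategy uses at most $T^{3/4}$ different portfolios in every play.
Then Forecaster has a strategy with unique log-optimal portfolios that satisfies
(\ref{cal}) and $E(S^0_T/S^*_T)^a\le C$ against every strategy of Market.
\end{theorem}
{\it Proof}. We first suppose that in each round Forecaster is given a distribution $\mu_t$,
and we calibrate with respect to these distributions. We then choose $\mu_t$ by the minimax
theorem. This order of argument follows Hart~\cite{Hart}. The potential in Step 2 is
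Blackwell's, with a supermartingale added as in defensive forecasting~\cite{VTS}.

{\it Step 1: labels}. Put $\eta=D^{-3}$. Round each $\x$ to a point $\bar\x$ within distance
$\eta$, taken from a grid of $N\le C\eta^{-k}$ points of $\Omega$. Write $\bar\mu$ for the
image of $\mu$ under this rounding, and regard it as a vector in $\mathbb R^N$.

Also divide $\Omega$ into $n$ equal cubes, where $n$ is of order $D/\ln D$ and
$(1+n/\eta)^n\le T^{1/20}$. Their diameter is $h\le C(\ln D/D)^{1/k}$.
The \emph{type} of $\mu$ is the list of the $\bar\mu$-masses of the cubes, each rounded down
to a multiple of $\eta/n$. There are at most $T^{1/20}$ types.

Given $\b^0_t$ and $\mu_t$, take $\b_t\in\mathcal M(\b^0_t)$ from Lemma~\ref{menu}.
The \emph{bin} of round $t$ is the triple formed by $\b_t$, the type of $\mu_t$, and the
interval containing $z_t$. At most $T^{0.85}$ bins occur in a play.

Let $m=\lceil T^{1/20}\rceil$. Group the successive visits to a bin into blocks of $m$ visits,
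and the blocks into epochs of $m$ blocks. Within an epoch, let $y_i$ be the average of
$\bar\mu_t$ over the $i$th block. For each vector $p_s$ of Lemma~\ref{harm}, create a
\emph{label} with value $p_s$. A round in block $i$ gives weight $w_{i,s}$ to this label.
It gives its remaining weight to the default label of the bin, whose value is the
first $\bar\mu_t$ that visited the bin. This defines, online, a probability vector $\pi_t$ on
labels. At most $CT^{0.95}$ labels occur.

Let $p_\ell$ be the value of label $\ell$, and let
$d_\ell=\sum_t\pi_t(\ell)(\bar\mu_t-p_\ell)$. By Lemma~\ref{harm}, complete epochs
contribute at most $CT\ln D/D$ to $\sum_\ell\|d_\ell\|_1$. Incomplete epochs contribute
at most $2T^{0.85}m^2\le CT^{0.95}$.

Each $p_\ell$ is an average of vectors $\bar\mu_t$ from its own bin. So if $\pi_t(\ell)>0$,
the cube masses of $p_\ell$ and $\bar\mu_t$ differ by at most $\eta$ in $\ell_1$.
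A 1-Lipschitz function is within $h$ of a function that is constant on each cube and has
oscillation at most $C$. Hence
\begin{equation}\label{dl}
\sum_\ell\|d_\ell\|\le h\sum_\ell\|d_\ell\|_1+C\eta T
\le CT\Bigl(\frac{\ln D}{D}\Bigr)^{1+1/k}
\end{equation}
for every sequence $\mu_1,\dots,\mu_T$.

The functions $x_i/(\b\cdot\x)$ are uniformly Lipschitz in $\x$. So the portfolio of a bin is
$C\eta$-stationary for each $\bar\mu_t$ in that bin and, by convexity, for each of its label
values $p_\ell$. Lemma~\ref{tilt} gives a forecast $p'_\ell$ within $C\eta$ of $p_\ell$ for which this portfolio
is the unique log-optimal one. Forecaster draws $\ell_t$ from $\pi_t$ and uses
$P_t=p'_{\ell_t}$. Thus $\b^*_t=\b_t$.

{\it Step 2: the choice of $\mu_t$}. By total boundedness, there is a finite set $\mathcal N$ of
distributions on $\Omega$ such that every distribution $Q$ has some $\mu\in\mathcal N$ with
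\begin{equation}\label{net}
\|\mu-Q\|\le1/T,\qquad\|\bar\mu-\bar Q\|_1\le1/T .
\end{equation}
Define
\[
v_{\ell,t}=\sum_{s\le t}\pi_s(\ell)(\delta_{\bar\x_s}-\bar\mu_s)\in\mathbb R^N,\qquad
\Psi_t=\sum_\ell|v_{\ell,t}|^2+T\Bigl(\frac{S^0_t}{S^*_t}\Bigr)^a .
\]
Once the past, $z_t$ and $\b^0_t$ are fixed, $\Psi_t$ is a bounded function of
$\mu_t\in\mathcal N$ and $\x_t\in\Omega$.

Suppose that $\x_t$ has law $Q$ and that $\mu_t$ satisfies (\ref{net}). Since
$|v_{\ell,t-1}|\le2T$, the first term of $\Psi$ increases in expectation by at most $C$.
The integrand in (\ref{super}) is uniformly Lipschitz, so the second term increases in
expectation by a factor of at most $1+C/T$. By the minimax theorem, there is a distribution of
$\mu_t$ on $\mathcal N$ under which
\[
E\Psi_t\le(1+C/T)\Psi_{t-1}+C\quad\text{for every }\x_t\in\Omega .
\]
Forecaster publishes the law of $P_t$ obtained by drawing $\b^0_t$, then $\mu_t$ from this
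distribution, and then $\ell_t$. Since $\Psi_0=T$, we obtain $E\Psi_T\le CT$.
This proves the bound on wealth.

{\it Step 3: calibration}. For each label,
\[
\sum_{t:\,\ell_t=\ell}(\delta_{\bar\x_t}-p_\ell)=d_\ell+v_{\ell,T}+v'_\ell,\qquad
v'_\ell=\sum_t\bigl(\ind_{\{\ell_t=\ell\}}-\pi_t(\ell)\bigr)(\delta_{\bar\x_t}-p_\ell).
\]
The terms of $v'_\ell$ are martingale differences, so $E\sum_\ell|v'_\ell|^2\le2T$.
Step 2 gives $E\sum_\ell|v_{\ell,T}|^2\le CT$. By the Cauchy--Schwarz inequality,
\[
E\sum_\ell\|v_{\ell,T}+v'_\ell\|\le C\sqrt{N\cdot T^{0.95}\cdot T}\le CT^{0.98}.
\]
Replacing $\bar\x_t$ by $\x_t$ and $p_\ell$ by $p'_\ell$ costs at most $C\eta T$.
Each class is a union of sets $\{t:\ell_t=\ell\}$. So (\ref{cal}) follows from (\ref{dl}) and
the triangle inequality. \qed

\medskip
{\bf A strategy with few portfolios}.
It remains to supply a suitable randomized strategy. We use the Online Newton Step of Hazan,
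Agarwal and Kale~\cite{HAK}. As in the chaining method of Gaillard and
Gerchinovitz~\cite{GG}, curvature is used only at a coarse scale of the signal. The number of
portfolios is reduced by rounding to the vertices of a polytope that changes rarely.

\begin{lemma}\label{lazy}
Let $0\le\Lambda\le T^{1/5}$ and $R=\ln T+T^{1/3}(\Lambda\ln T)^{2/3}$. There is a randomized
strategy that uses at most $C\sqrt{TR}$ different portfolios in every play and satisfies
$E\max_{\beta\in\mathcal B_\Lambda}\ln(S_T(\beta)/S^0_T)\le CR$.
\end{lemma}
{\it Proof}. Let $K=\max\{1,\lceil(\Lambda^2T/\ln T)^{1/3}\rceil\}$ and $w=\Lambda/K$.
Then $K\ln T+Tw^2\le CR$. Divide $[0,1]$ into $K$ equal cells and treat each separately.

Fix a cell with left end $z_0$, and number its rounds $t=1,2,\dots$. We maintain a
$\Lambda$-Lipschitz map $\beta_t$ from the cell to $\Gamma$, starting from a constant map.
Define
\begin{gather*}
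\g_t=\frac{\x_t}{\beta_t(z_t)\cdot\x_t},\qquad A_t=I+\sum_{s\le t}\g_s\g_s',\qquad
\rho_t=\g_t'A_t^{-1}\g_t+w^2,\\
\|\beta\|_t^2=\beta(z_0)'A_t\beta(z_0)+\frac1{Kw^2}\int|\dot\beta(z)|^2dz .
\end{gather*}
The integral is over the cell, and that term is omitted if $\Lambda=0$.
Since $\g_t'A_t^{-1}\g_t\le\ln(\det A_t/\det A_{t-1})$, the sum of $\rho_t$ over all rounds
of all cells is at most $CR$. By the Cauchy--Schwarz inequality, the functional
$\beta\mapsto\g_t\cdot\beta(z_t)$ has norm at most $C\sqrt{\rho_t}$ with respect to $\|\cdot\|_t$.

Choose $c_0>0$ such that $\ln(1+u)\le u-c_0u^2$ for $-1<u\le\lambda_2/\lambda_1$. Let
$\beta_{t+1}$ maximize $\g_t\cdot\beta(z_t)-\frac{c_0}2\|\beta-\beta_t\|_t^2$ over the closed
convex set of $\Lambda$-Lipschitz maps into $\Gamma$. The optimality condition gives
$\|\beta_{t+1}-\beta_t\|_t\le C\sqrt{\rho_t}$. It also gives, for every $\beta$ in this set,
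\[
u_t:=\g_t\cdot(\beta-\beta_t)(z_t)\le
\frac{c_0}2\bigl(\|\beta-\beta_t\|_t^2-\|\beta-\beta_{t+1}\|_t^2\bigr)+C\rho_t .
\]
Both $\beta$ and $\beta_t$ vary by at most $w$ on the cell, so
\[
\|\beta-\beta_t\|_t^2-\|\beta-\beta_t\|_{t-1}^2
=\bigl(\g_t\cdot(\beta-\beta_t)(z_0)\bigr)^2\le2u_t^2+Cw^2 .
\]
Combining these inequalities,
\begin{equation}\label{ons}
\ln\frac{\beta(z_t)\cdot\x_t}{\beta_t(z_t)\cdot\x_t}\le u_t-c_0u_t^2\le
\frac{c_0}2\bigl(\|\beta-\beta_t\|_{t-1}^2-\|\beta-\beta_{t+1}\|_t^2\bigr)+C\rho_t .
\end{equation}
Since $\|\beta-\beta_1\|_0\le C$, the sum of (\ref{ons}) over all rounds and cells is at most $CR$.

Now divide the rounds of a cell into phases. If a phase starts in round $s$, record
$\theta=\beta_s(z_0)$ and $A=A_{s-1}$. The phase continues through round $t$ as long as
\[
(\beta_t(z_0)-\theta)'A(\beta_t(z_0)-\theta)\le1\quad\text{and}\quad\det A_{t-1}\le2\det A .
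\]
Let $e_i$ be orthonormal eigenvectors of $A$, with eigenvalues $\alpha_i$. Throughout the
phase, $\beta_t(z_t)$ lies in the polytope
\[
\Pi=\bigl\{\b\in\Gamma:\ |e_i\cdot(\b-\theta)|\le\alpha_i^{-1/2}+w\text{ for all }i\bigr\},
\]
which has at most $8^k$ vertices. Let $\b^0_t$ be a random vertex of $\Pi$ with mean
$\beta_t(z_t)$.

Put $v=\g_t\cdot(\b^0_t-\beta_t(z_t))$. Given the past and $\x_t$, this variable has mean zero,
and $1+v\ge\lambda_1/\lambda_2$. Within the phase, $A\preceq A_{t-1}\preceq2A$, and so
$A_t\preceq CA$. Hence $v^2\le C(\g_t'A^{-1}\g_t+w^2)\le C\rho_t$. The expected loss from
rounding in this round is $E[-\ln(1+v)]\le C\rho_t$, and the total is at most $CR$.

Finally, at most $CK\ln T$ phases end because of the determinant. If a phase ends because of
the first condition, its steps $\|\beta_{t+1}-\beta_t\|_t$ add up to more than 1. So the number of
phases is at most $CK\ln T+C\sum\sqrt{\rho_t}\le C\sqrt{TR}$. \qed

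\medskip\noindent
{\it Proof of Theorem~\ref{upper}}. For $\Lambda\le T^{1/5}$ we have $C\sqrt{TR}\le T^{3/4}$.
Apply Theorem~\ref{match} to the strategy of Lemma~\ref{lazy}. This gives (\ref{cal}).
By Jensen's inequality, $E\ln(S^0_T/S^*_T)\le C$, and (\ref{reg}) follows. \qed

\section{A lower bound on the rate of convergence}\label{lower}

In this section the signal is constant and no condition is placed on wealth.

\begin{theorem}\label{low}
There is a random sequence $\x_1,\dots,\x_T$, generated independently of the forecasts, on
which every strategy of Forecaster has
\[
E\,\Cal_T\ge\frac{c}{(\ln T)^{1+1/k+\omega_k}(\ln\ln T)^{3/2}},
\]
where $\omega_k$ is given by (\ref{omega}).
\end{theorem}

{\bf Unpredictable tests}.
We test a class by averaging random functions, each of which has mean zero when its round is
played and detects all later rounds. This idea is due to Zou, and we follow its description by
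Tang~\cite{Tang}. Our outcomes are points drawn from distributions, so we must also account
for the sampling noise. Let $\Omega_0$ be the half of $\Omega$ where $x_1<(\lambda_1+\lambda_2)/2$.

\begin{lemma}\label{tests}
Let $L\ge2$. Suppose that $\mu_1,\dots,\mu_T$ are random distributions on $\Omega$, and
$g_1,\dots,g_T$ are uniformly bounded random $L$-Lipschitz functions, such that:
\begin{itemize}
\item[(a)] the restriction of each $\mu_t$ to $\Omega_0$ is uniform and has mass $1/2$;
\item[(b)] $E[g_t(\x)\mid\mu_1,\dots,\mu_t]=0$ for all $t$ and $\x$;
\item[(c)] $\int g_t\,d\mu_s\ge\ind_{\{s>t\}}-1/100$ for all $s$ and $t$.
\end{itemize}
Given all these objects, draw the $\x_t$ independently from the $\mu_t$.
Then every Forecaster has $E\,\Cal_T\ge c/(L\ln L)$.
\end{lemma}
{\it Proof}. Put $M=\lceil(C_1L\ln L)^k\rceil$ for a large constant $C_1$. For a class $S$,
write $e_S=\sum_{s\in S}(\delta_{\x_s}-P_S)$. Let $T'$ be the number of rounds in classes of
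size at least $2M$.

{\it Case 1: $ET'\le T/4$}. Let $r=c_1M^{-1/k}$. For a class with $|S|<2M$, use as a test
function the maximum of $(r-|\x-\x_t|)_+$ over those $t\in S$ with $\x_t\in\Omega_0$
(zero if there are none). It is 1-Lipschitz, so
\[
\|e_S\|\ge\sum_{t\in S}\ind_{\{\x_t\in\Omega_0\}}\bigl(r-2Mr\,P_t(B(\x_t,r))\bigr),
\]
where $B(\x,r)$ is the ball of radius $r$ about $\x$. By (a) and Fubini's theorem,
$E[\ind_{\{\x_t\in\Omega_0\}}P_t(B(\x_t,r))]\le Cr^k$. Summing over these classes gives
\[
T\,E\,\Cal_T\ge r(T/2-ET')-CMr^{k+1}T\ge rT/8
\]
if $c_1$ is small. This is the required bound.

{\it Case 2: $ET'>T/4$}. For a class with $|S|>M$, let $S'$ be $S$ without its first $M$ rounds.
The function $f_S=|S|^{-1}\sum_{t\in S'}g_t$ is $L$-Lipschitz. With
$\nu_S=\sum_{s\in S}(\delta_{\x_s}-\mu_s)$, we obtain
\begin{equation}\label{three}
L\|e_S\|\ge\frac1{|S|}\sum_{t\in S'}\sum_{s\in S}\int g_t\,d\mu_s
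-\sum_{t\in S'}\int g_t\,dP_t-L\|\nu_S\| .
\end{equation}
We sum (\ref{three}) over the classes with $|S|>M$ and take expectations.

By (c), the first term is at least $|S'|(|S'|-1)/(2|S|)-|S|/100$. When $|S|\ge2M$, the
first fraction is at least $|S|/10$. So the first terms contribute at least $T/40-T/100$.

Whether $t$ belongs to some $S'$ is determined by $P_1,\dots,P_t$. These forecasts are
conditionally independent of $g_t$ given $\mu_1,\dots,\mu_t$. By (b), the second terms
contribute zero.

For the third terms, let $\nu_S^{(i)}$ be the vector of the $\nu_S$-masses of the $2^{ik}$
dyadic subcubes of $\Omega$. Index all classes by their order of appearance. Orthogonality of
martingale differences gives $E\sum_S|\nu^{(i)}_S|^2\le T$. There are at most $T/M$ classes
with $|S|>M$, so by the Cauchy--Schwarz inequality
\[
E\sum_{|S|>M}\|\nu^{(i)}_S\|_1\le2^{ik/2}\,T/\sqrt M .
\]
Approximating a Lipschitz function successively on dyadic cubes gives, for every $I$,
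\[
\|\nu_S\|\le C2^{-I}|S|+C\sum_{i=1}^I2^{-i}\|\nu^{(i)}_S\|_1 .
\]
Take $I=\lceil k^{-1}\log_2M\rceil$. Since $k\ge2$, we get
$L\,E\sum_{|S|>M}\|\nu_S\|\le CLTM^{-1/k}\ln M$. This is at most $T/200$ if $C_1$ is large.

Altogether, $L\,E\,\Cal_T\ge1/40-1/100-1/200=1/100$. \qed

\medskip
{\bf Equality tests at several scales}.
To build the tests we need to recognize one symbol among $q$. Giving each symbol its own point
would multiply the Lipschitz constant by $q^{1/k}$. The next lemma reduces this factor to about
$q^{\omega_k}$. Write $[q]=\{1,\dots,q\}$.

\begin{lemma}\label{code}
There is $m=m(k)$ such that, for every sufficiently large $q$, there are finite sets
$V_0,\dots,V_m$, distributions $\nu_l^\sigma$ on $V_l$, and functions
$\psi_l^\sigma:V_l\to\mathbb R$, for $\sigma\in[q]$, which satisfy
\begin{gather}
\sum_{l=0}^m\int\psi^\sigma_l\,d\nu^\tau_l=\ind_{\{\sigma=\tau\}}
\quad\text{for all }\sigma,\tau,\label{ident}\\
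|V_l|^{1/k}\max|\psi^\sigma_l|\le Cq^{\omega_k}\sqrt{\ln q}\quad\text{for all }\sigma,l.\label{cost}
\end{gather}
\end{lemma}
{\it Proof}. We give one construction for each term of (\ref{omega}).

The first is the standard low-rank approximation of the identity matrix (see~\cite{Alon}),
followed by an exact correction. Let $d=\lceil q^{2/(k+2)}\rceil$. By Hoeffding's inequality
and a union bound, there are vectors $\gamma_\sigma\in\{\pm1\}^d$ with
$|\gamma_\sigma\cdot\gamma_\tau|\le2\sqrt{d\ln q}$ for $\sigma\ne\tau$.
Let $V_0=[d]\times\{\pm1\}$, and let $\nu_0^\tau$ be uniform on the pairs $(i,\gamma_\tau(i))$.
Let $V_1=[q]$ and $\nu_1^\tau=\delta_\tau$. Define
\[
\psi_0^\sigma(i,u)=u\,\gamma_\sigma(i),\qquad
\psi_1^\sigma(\tau)=\ind_{\{\sigma=\tau\}}-\frac{\gamma_\sigma\cdot\gamma_\tau}d .
\]
Then (\ref{ident}) holds. The left sides of (\ref{cost}) are at most $(2d)^{1/k}$ and
$2q^{1/k}\sqrt{\ln q/d}$. Both are at most $Cq^{2/(k(k+2))}\sqrt{\ln q}$.

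For the second construction let $m=\lfloor k^{1/3}/4\rfloor$. We may assume $m\ge1$, and then
$16m^2(m+2)\le k$. Put $s_0=\lceil8\cdot2^{-m}\ln q\rceil$, $s_l=2^ls_0$ and $d=s_m$.
A Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}\le1/q$ of $\{0,1\}^d$.
So we can identify $[q]$ with a set of binary words of length $d$ at pairwise distances greater
than $d/4$.

Let $V_l$ consist of the pairs $(I,u)$, where $I\subset[d]$, $|I|=s_l$ and $u\in\{0,1\}^I$.
Let $\nu_l^\tau$ be the law of $(I,\tau|_I)$ for a uniformly random $I$. Then
\[
|V_l|\le(2ed/s_l)^{s_l}\le e^{(m+2)s_l},\quad\text{so}\quad|V_l|^{1/k}\le e^{s_l/(16m^2)} .
\]

Fix $\sigma$. We define functions $\chi_l:V_l\to[0,1]$ recursively, starting with
$\chi_0(I,u)=\ind_{\{u=\sigma|_I\}}$. For $l\ge1$, let $\bar\chi_l(I,u)$ be the average of
$\chi_{l-1}(I',u|_{I'})$ over all $I'\subset I$ of size $s_{l-1}$. Put
$\chi_l(I,u)=\bar\chi_l(I,u)$ if $u$ differs from $\sigma|_I$ in at most a fraction $l/(4m)$
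of the positions, and $\chi_l(I,u)=0$ otherwise. Set
\[
\psi_0^\sigma=\chi_0,\qquad\psi_l^\sigma=\chi_l-\bar\chi_l\quad(1\le l\le m).
\]
Since $\int\bar\chi_l\,d\nu_l^\tau=\int\chi_{l-1}\,d\nu_{l-1}^\tau$, the sum in (\ref{ident})
telescopes to $\chi_m([d],\tau)$. This is 1 if $\tau=\sigma$. Otherwise it is 0, because the
two words differ in more than a quarter of the positions.

Suppose $l\ge1$ and $\psi_l^\sigma(I,u)\ne0$. Then the fraction of disagreements on $I$ exceeds
$l/(4m)$, whereas $\chi_{l-1}$ vanishes unless the fraction on $I'$ is at most $(l-1)/(4m)$.
Hoeffding's inequality for sampling without replacement~\cite{Hoe} gives
\[
|\psi_l^\sigma|\le e^{-2s_{l-1}/(4m)^2}=e^{-s_l/(16m^2)} .
\]
So for $l\ge1$ the left side of (\ref{cost}) is at most 1. For $l=0$ it is at most
$e^{s_0/16}\le Cq^{2^{-m}}$. \qed

\medskip\noindent
{\it Proof of Theorem~\ref{low}}. Apply Lemma~\ref{code} with $q=100D$.
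As in~\cite{Peng,Tang}, we use a randomly labelled tree. Identify the rounds with the first $T$
leaves of a binary tree of depth $D$, and give each node other than the root an independent
uniform symbol from $[q]$. Let $\sigma_j(t)$ be the symbol of the ancestor of $t$ at depth $j$.
Let $J_t$ be the set of depths at which this ancestor is a left child. For $j\in J_t$, let
$\sigma_j^+(t)$ be the symbol of its right sibling.

Cut $\Omega\setminus\Omega_0$ into $m+1$ equal slabs, numbered $0,\dots,m$. Inside slab $l$,
choose disjoint balls of radius $c(D|V_l|)^{-1/k}$, with centers $\x_{l,j,v}$ indexed by
$j\in[D]$ and $v\in V_l$. Let $\mu_t$ have mass $1/2$ spread uniformly on $\Omega_0$, and mass
\[
\frac{\nu_l^{\sigma_j(t)}(v)}{2D(m+1)}
\]
at each point $\x_{l,j,v}$. For $j\in J_t$ put
\[
g_t(\x_{l,j,v})=2D(m+1)\Bigl(\psi_l^{\sigma_j^+(t)}(v)-\frac1q\sum_\sigma\psi_l^\sigma(v)\Bigr),
\]
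and for $j\notin J_t$ put $g_t(\x_{l,j,v})=0$. On each ball, let $g_t$ go linearly to zero
along the radii, and let it vanish outside the balls. By (\ref{cost}), $g_t$ is $L$-Lipschitz with
\[
L=CD^{1+1/k+\omega_k}\sqrt{\ln D}.
\]

Condition (a) of Lemma~\ref{tests} holds by construction. All leaves below the right siblings
come after $t$, so the symbols $\sigma_j^+(t)$ are independent of $\mu_1,\dots,\mu_t$.
This gives (b). By (\ref{ident}),
\[
\int g_t\,d\mu_s=\sum_{j\in J_t}\Bigl(\ind_{\{\sigma_j(s)=\sigma_j^+(t)\}}-\frac1q\Bigr).
\]
Every $s>t$ lies below one of these right siblings, and $D/q=1/100$. This gives (c).
Lemma~\ref{tests} completes the proof. \qed

\section{Conclusion}

By Theorems~\ref{upper} and~\ref{low}, the minimax calibration error for return vectors of
$k$ assets lies between $(\ln T)^{-1-1/k-\omega_k-o(1)}$ and $(\ln T)^{-1-1/k+o(1)}$.
So any argument that bounds regret by this error, whether or not it uses approachability, can
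give only a logarithmic rate. The wealth is not subject to this limit. The same forecasts can
be chosen so that their log-optimal portfolios have nearly minimax regret, and the rate
$(\ln T)^{-1/(k+2)+o(1)}$ of~\cite{Vyu} becomes $(\ln T/T)^{2/3}$.

We have not determined the calibration exponent exactly for a fixed $k$. For two assets it lies
between $3/2$ and $7/4$. As $k\to\infty$, it equals $1+1/k+O(k^{-A})$ for every $A$.
Also, the construction solves a large finite game in each round, and we make no claim that it is
computationally efficient.

\end{document}
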